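# Exact Regret Bounds for Coverage Bandits with Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum coverage bandits in which the agent selects at most $K$ of $L$ sets and observes only a noisy value of their joint coverage. Known guarantees for this feedback either give up a factor $1-1/e$ of the optimal reward or grow exponentially with the batch size $K$. For general submodular rewards, one of these two losses is unavoidable. We show that coverage rewards escape both. For $M$ items and deterministic sets, we obtain regret $\mathrm{poly}(L,M)\,T^{2/3}$ against the exact optimum, up to logarithmic factors, even when the items arrive adversarially. For the probabilistic maximum coverage (PMC) problem, we learn the rewards of all batches to accuracy $\epsilon$ in $\mathrm{poly}(M)\,L^{O(\log(K/\epsilon))}$ rounds, also when the sets are correlated through a hidden state. Our main tool is a certificate, built from unions of previously seen half-batches, that bounds the reward of a batch that was never played. We prove lower bounds showing that the exponent $2/3$ is optimal, and that the quasi-polynomial rate is optimal for small $\epsilon$, up to the constant in its exponent.

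## 1. Introduction

In a combinatorial multi-armed bandit (CMAB), an agent repeatedly selects a batch of at most $K$ out of $L$ arms and collects a reward that depends on the whole batch. There are roughly $L^K$ batches, so treating each as a separate action is hopeless. A basic goal of the area is to identify the structure that removes this dependence on $K$.

A leading example is the PMC problem, where each arm is a random set of items and the reward is the weight of the items covered by the batch. It models diverse recommendation, advertisement placement and one-step influence maximization. Merlis and Mannor (2019) showed that its regret is nearly independent of $K$.

Their result uses two strong premises. The agent must see which arm covered which item. The reward must also be a function of the marginal coverage probabilities, which describes the actual coverage only for independent sets. Applications often violate both. A website may learn only whether a visitor liked some recommendation, and the visitor's unobserved taste correlates the outcomes of all the recommendations.

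Without these premises, existing algorithms imitate the greedy algorithm and compete with $1-1/e$ times the optimum. Their regret against the optimum itself can be linear. This is not only a matter of computation: for a general submodular reward, no algorithm improves on this factor by a constant with polynomially many queries (Nemhauser and Wolsey, 1978). Is there a similar statistical obstacle for coverage?

We show that there is none. If $\phi_B$ indicates that a set of arms $B$ misses the current item, then $\phi_B\phi_C=\phi_{B\cup C}$. Playing the union of two half-batches therefore measures an inner product, and the agent can test linear relations among indicators that it never observes. We chain such relations, one arm at a time, into a certificate for the reward of any batch. A batch with no good certificate must contain a new direction, and the number of new directions is small. For PMC, this last fact follows from a higher-order form of the Gini-weighted smoothness of Merlis and Mannor.

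The resulting bounds are polynomial for deterministic sets and quasi-polynomial for probabilistic sets, with no assumptions on item weights, separation or identifiability. We complement both with lower bounds. To our knowledge, these are the first polynomial and quasi-polynomial guarantees against the exact optimum for the two problems under full-bandit feedback.

## 2. Related Work

The CMAB framework and the PMC bandit are due to Chen et al. (2013). The analysis of Merlis and Mannor (2019) was complemented by lower bounds (Merlis and Mannor, 2020) and extended to triggered arms (Liu et al., 2022). Near-optimal bounds are now known for broad classes of monotone problems with independent arms (Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026). All of these works use feedback from individual arms and rewards determined by their marginals.

For hidden user types, Radlinski et al. (2008) and Streeter and Golovin (2008) bounded the $(1-1/e)$-approximation regret. The latter obtained a $T^{2/3}$ rate under full-bandit feedback; see also Nie et al. (2022). Exponential dependence on $K$ appears in the lower bounds of Han et al. (2021) for nonlinear rewards and of Tajdini et al. (2024) for submodular rewards.

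The closest result to ours is that of Chakrabarty and Huang (2012), who reconstruct a deterministic coverage function from $O(LM)$ value queries. Their queries are noiseless and may contain all $L$ arms, whereas ours are noisy and contain at most $K$. Feldman and Kothari (2014) learn coverage functions on most inputs under the uniform distribution, which does not locate the best batch. Approximate inclusion–exclusion (Linial and Nisan, 1990) handles all batches, with an exponent of order $\sqrt K$. Related results for choice models cover mixtures of two multinomial logits (Chierichetti et al., 2018), and general random utility models with a square-root exponent (Chierichetti et al., 2024).

Our proof borrows several ideas. Tables of prefixes and their one-symbol extensions come from automata learning (Angluin, 1987; Beimel et al., 2000). Bazzi (2009) and Razborov (2009) turn mean-square approximations into pointwise inequalities in a related way. We count directions using dissociated sets (see Lev and Yuster, 2011) and the determinant argument of linear bandits (Dani et al., 2008). Hiding a parity in a mixture of product distributions is also standard (see Chen and Moitra, 2019).

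## 3. Preliminaries

Let $2\le K\le L$. A batch is any set $A\subseteq[L]$ with $|A|\le K$, and every batch may be played. We describe an item by the set $Y\subseteq[L]$ of arms that cover it, and write
$$\phi_B(Y)=\mathbb 1\{Y\cap B=\emptyset\}.$$
An instance is a nonnegative measure $\nu$ on the subsets of $[L]$ with total mass at most one. Its reward is
$$r_\nu(A)=1-\int\phi_A\,d\nu .$$
When $\nu$ is a probability measure, this is the probability that $A$ covers a random item. Missing mass represents items that are covered in advance, and is used only in Corollary 6.

On round $t$, the agent plays $A_t$ and observes a single number in $[0,1]$ whose conditional mean is $r_\nu(A_t)$. This can be the covered fraction of the items, or the indicator that one hidden random item was covered. The regret is
$$R(T)=T\max_A r_\nu(A)-\sum_{t=1}^T\mathbb E\,[r_\nu(A_t)],$$
with no approximation factor.

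We focus on two families.

- In a **deterministic** instance, $\nu$ is supported on at most $M$ sets. This is weighted maximum coverage with unknown sets and weights.
- In a **PMC** instance, $\nu$ is a mixture of $M$ product distributions, so that
$$r_\nu(A)=\sum_{i=1}^M w_i\Big(1-\prod_{j\in A}(1-p_{ij})\Big).$$

If the sets are independent only given a hidden state with $S$ values, their true expected coverage is again a PMC reward, with $MS$ in place of $M$.

The following quantity measures the complexity of a general instance. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

**Definition 1.** The *coverage dimension* $D_\nu(\rho)$ is the smallest integer $D\ge1$ for which some subspace of $L^2(\nu)$ of dimension at most $D$ lies within distance $\rho$ of $\phi_A$ for every batch $A$.

To see why it is small for PMC, let $f(p)=\prod_{j\in A}(1-p_j)$, and let $\partial_I$ be the mixed derivative in the coordinates of $I$. Then
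$$\sum_{I\subseteq A}2^{|I|}\,(\partial_If)^2\prod_{j\in I}p_j(1-p_j)=\prod_{j\in A}(1-p_j^2)\le1. \tag{1}$$
Gini-weighted smoothness bounds the terms with $|I|=1$. Identity (1) says that the higher orders decay geometrically, whatever the batch size. This gives the next lemma, proved in Appendix A.

**Lemma 2.** For every PMC instance and $\rho\in(0,1)$, we have $D_\nu(\rho)\le M(L+1)^{2\log_2(1/\rho)}$.

We need one more piece of notation. Let $h=\lfloor K/2\rfloor$ and list the arms of a batch $A$ in increasing order. Let $P$ consist of the first $h$ arms and $P'$ of the next $h$, or fewer if the list runs out. The remainder $J$ is empty unless $|A|=K=2h+1$. The *prefixes of $A$* are the nonempty initial segments of $P$ and of $P'$, so there are at most $K$ of them. A set is *short* if it has fewer than $h$ arms and *long* if it has exactly $h$.

The notation $\tilde O$ hides logarithmic factors in all parameters.

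## 4. Algorithm

**Algorithm 1: Crossover**

*Input:* accuracy $\epsilon$, confidence $\delta$, tolerance $\eta$, integer $n$.

1. Set $\mathcal L=\{\emptyset\}$ and $N=(L+1)(2nK+1)^2$.
2. Repeat at most $2n+1$ times:
   1. Let $\mathcal T$ contain all batches $B\cup B'\cup I$ with $B,B'\in\mathcal L$ and $|I|\le1$.
   2. Play each new $C\in\mathcal T$ for $\lceil2\eta^{-2}\log(2N/\delta)\rceil$ rounds, and let $\hat r(C)$ be its average reward.
   3. Let $\mathcal C$ contain all instances $\mu$ with $|r_\mu(C)-\hat r(C)|\le\eta/2$ for every $C\in\mathcal T$. If $\mathcal C$ is empty, declare failure.
   4. If some batch $A$ and some $\mu,\mu'\in\mathcal C$ satisfy $r_\mu(A)-r_{\mu'}(A)>\epsilon$, add the prefixes of $A$ to $\mathcal L$. Otherwise, return any $\hat\mu\in\mathcal C$.
3. Declare failure.

We call $\mathcal L$ the *library* and the members of $\mathcal T$ *tests*. The confidence set $\mathcal C$ ranges over all instances, with arbitrary correlations. Structure in $\nu$ is therefore needed only to make the algorithm return, and not for the accuracy of what it returns.

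**Theorem 3.** Let $\epsilon,\delta\in(0,1)$. In each of the following cases, with probability at least $1-\delta$, Algorithm 1 returns $\hat\mu$ such that
$$|r_{\hat\mu}(A)-r_\nu(A)|\le\epsilon\quad\text{for every batch }A.$$

**(a)** The instance is deterministic, $n=\lceil4M\log_2(2M)\rceil$ and $\eta=\epsilon/(40K^2n^2)$. The number of rounds is $\tilde O(LK^6M^6/\epsilon^2)$.

**(b)** The instance is arbitrary, $\rho=\epsilon/(30K)$, $D\ge D_\nu(\rho/2)$, $n=\lceil10D\log(e/\rho)\rceil$ and $\eta=\rho^2/n$. The number of rounds is $\tilde O(LK^6D^4/\epsilon^4)$. For PMC instances, Lemma 2 gives $\tilde O(M^4)\,L^{O(\log(K/\epsilon))}$ rounds.

Committing to the best batch of $\hat\mu$ yields both problem-independent and problem-dependent regret bounds.

**Corollary 4.** The following regret bounds are achievable. In the last column, the optimal batch is assumed unique and $\Delta$ is the smallest gap, which need not be known.

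| Instance | Problem-independent | Problem-dependent |
|---|---|---|
| Deterministic | $\tilde O(L^{1/3}K^2M^2T^{2/3})$ | $\tilde O(LK^6M^6/\Delta^2)$ |
| PMC | $O(KT^{1-c/\log L})$ for $T\ge M^{10}$ | $\tilde O(M^4)\,L^{O(\log(K/\Delta))}$ |

Here $c>0$ is an absolute constant, and the problem-dependent bounds are linear in $\log T$.

For deterministic sets, the items need not arrive at random. The next theorem uses the same library inside an exponential-weights algorithm.

**Theorem 5.** Suppose an adversary, who may react to past rounds, selects $Y_1,\dots,Y_T$ with at most $M$ distinct values. The agent observes only its reward $1-\phi_{A_t}(Y_t)$. There is an algorithm for which
$$\mathbb E\Big[\max_A\sum_{t=1}^T\big(\phi_{A_t}(Y_t)-\phi_A(Y_t)\big)\Big]=\tilde O\big(L^{1/3}K^{7/3}M^3T^{2/3}\big).$$

Thus, for a population of $M$ user types, the $T^{2/3}$ rate of Streeter and Golovin (2008) holds with the factor $1-1/e$ replaced by $1$.

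Theorem 3 also applies to assortment selection. Suppose each customer has one of $M$ hidden types. Given the type, the utilities $U_0,\dots,U_L$ are independent and almost surely distinct. When offered a batch $A$, the customer reveals the option of highest utility in $A\cup\{0\}$. This includes all mixtures of $M$ multinomial logit models.

**Corollary 6.** For $K\ge3$, all choice probabilities of all batches can be learned to accuracy $\epsilon$, with probability $1-\delta$, in $\tilde O(M^4)\,L^{O(\log(K/\epsilon))}$ rounds. If each type is a fixed ranking, $\tilde O(L^2K^6M^6/\epsilon^2)$ rounds suffice.

We add two remarks. First, Algorithm 1 needs only an exact maximum coverage oracle, which is the oracle of Merlis and Mannor (2019) with $\alpha=\beta=1$. By Carathéodory's theorem, the measures in step 2.4 can be supported on $|\mathcal T|+2$ sets. For rational data, that step is then an NP search problem of size polynomial in the number of rounds, and it reduces to maximum coverage. Some such oracle is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since Theorem 3(a) can be used to solve maximum coverage. We make no computational claim for Theorem 5.

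Second, part (b) applies under arbitrary correlations. The OR of $K$ bits is within $\rho$, pointwise, of a polynomial of degree $O(\sqrt{K\log(1/\rho)})$ for $\rho\le1/3$ (Buhrman et al., 1999). Hence every instance has $D_\nu(\rho)\le L^{O(\sqrt{K\log(1/\rho)})}$, which recovers the exponent of approximate inclusion–exclusion up to a logarithmic factor.

## 5. Proving the Regret Upper Bounds

A *polynomial* is a formal combination $F=\sum_Cc_C\phi_C$, and we write $\|F\|_1=\sum_C|c_C|$. Polynomials multiply by the rule $\phi_B\phi_C=\phi_{B\cup C}$, so this norm is submultiplicative. We call $F$ *tested* if it uses only sets in $\mathcal T$. If $|r_\mu-r_\nu|\le\eta$ on $\mathcal T$, then every tested $F$ satisfies
$$\Big|\int F\,d\mu-\int F\,d\nu\Big|\le\eta\|F\|_1. \tag{2}$$

An approximation of $\phi_A$ under $\nu$ is not enough, because another instance $\mu$ may put its mass exactly where the approximation fails. We need a bound on the error that holds at every $Y$ and is itself tested.

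A *certificate of size $\Lambda\ge1$* for a batch $A$ assigns a polynomial $g_Q$ with $\|g_Q\|_1\le\Lambda$ to each prefix $Q$ of $A$. The polynomial $g_Q$ may use only library sets of the same class as $Q$, short or long. Set $g_\emptyset=\phi_\emptyset=1$. For a prefix $Q$, let $a(Q)$ be its last arm and let $Q^-=Q\setminus\{a(Q)\}$. Define
$$z_Q=g_{Q^-}\,\phi_{\{a(Q)\}}-g_Q,\qquad H=\phi_J\,g_P\,g_{P'},\qquad E=K\sum_Qz_Q^2 .$$

**Lemma 7.** For every certificate, $H$ and $E$ are tested, with $\|H\|_1\le\Lambda^2$ and $\|E\|_1\le4K^2\Lambda^2$. At every $Y\subseteq[L]$,
$$|\phi_A-H|\le\sqrt E+E. \tag{3}$$
If all coefficients of the certificate are integers, then $|\phi_A-H|\le2E$.

*Proof.* The set $Q^-$ is short. Each term of $z_Q$ therefore uses either a short library set together with $a(Q)$, or a library set alone. In both cases it has at most $h$ arms. Each term of $z_Q^2$ is thus a union of two library sets and at most the arm $a(Q)$, and has at most $2h\le K$ arms. Each term of $H$ is a union of two library sets and $J$, and has at most $2h+|J|\le K$ arms. All these sets are tests. The norm bounds follow from submultiplicativity and $\|z_Q\|_1\le2\Lambda$.

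Let $e_Q=\phi_Q-g_Q$. Then $e_\emptyset=0$ and
$$e_Q=e_{Q^-}\,\phi_{\{a(Q)\}}+z_Q,$$
so $|e_Q|\le|e_{Q^-}|+|z_Q|$. Summing along both halves and applying Cauchy–Schwarz,
$$|e_P|+|e_{P'}|\le\sum_Q|z_Q|\le\sqrt E .$$
Inequality (3) now follows from
$$\phi_A-H=\phi_J\,\big(e_P\,\phi_{P'}+\phi_P\,e_{P'}-e_P\,e_{P'}\big).$$
With integer coefficients, $E$ is a nonnegative integer, so $\sqrt E\le E$. ∎

The next lemma, proved in Appendix B, limits how often the library can lack a good approximation.

**Lemma 8.**

**(a)** Let $v_1,\dots,v_k\in\{0,1\}^M$. If no $v_s$ is a combination of its predecessors with coefficients in $\{-1,0,1\}$, then $k\le4M\log_2(2M)$.

**(b)** Let $\rho\in(0,1)$. Let $v_1,\dots,v_k$ be vectors of norm at most one in a Hilbert space, all within $\rho/2$ of a subspace of dimension at most $D$. If every $v_s$ satisfies
$$\min_c\Big\{\Big\|v_s-\sum_{i<s}c_iv_i\Big\|^2+\rho^2\|c\|_2^2\Big\}>\rho^2,$$
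then $k\le10D\log(e/\rho)$.

**Proof of Theorem 3.** At the start of each iteration the library has at most $2nK+1$ sets, so there are at most $N$ tests in total. This gives the stated numbers of rounds. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ every estimate is within $\eta/2$ of its mean.

We work on this event. Then $\nu\in\mathcal C$ throughout, so any returned $\hat\mu$ is accurate, and (2) holds for every $\mu\in\mathcal C$. It remains to show that the library is enlarged at most $2n$ times.

Call a prefix $Q$ *explained* if some polynomial $g_Q$, using library sets of the class of $Q$, has the following property.

- In case (a), $g_Q$ is a signed sum of at most $n$ indicators and equals $\phi_Q$ on the support of $\nu$.
- In case (b), $\|g_Q\|_1\le\sqrt n$ and $\|g_Q-\phi_Q\|_\nu\le\rho$.

We claim that if all prefixes of $A$ are explained, then
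$$|r_\mu(A)-r_\nu(A)|\le\epsilon/2\qquad\text{for all }\mu\in\mathcal C. \tag{4}$$

In case (a), the polynomials $g_Q$ form an integer certificate of size $n$. On the support of $\nu$ we have $E=0$ and $H=\phi_A$. By (2), $\int E\,d\mu\le4K^2n^2\eta=\epsilon/10$. Lemma 7 and (2) then give
$$|r_\mu(A)-r_\nu(A)|\le2\int E\,d\mu+n^2\eta\le\epsilon/2 .$$

In case (b), the certificate has size $\sqrt n$. Since $z_Q=e_Q-e_{Q^-}\phi_{\{a(Q)\}}$, we have $\|z_Q\|_\nu\le2\rho$, and so $\int E\,d\nu\le4K^2\rho^2$. By (2),
$$\int E\,d\mu\le4K^2\rho^2+4K^2n\eta=8K^2\rho^2=:\theta^2,$$
where $\theta\le\epsilon/10$. By (3) and Cauchy–Schwarz, the integral of $|\phi_A-H|$ is at most $\theta+\theta^2$ under both $\mu$ and $\nu$. The two integrals of $H$ differ by at most $n\eta\le\theta^2$. The total is at most $2\theta+3\theta^2\le\epsilon/2$, which proves (4).

By (4), every batch selected in step 2.4 has an unexplained prefix. Choose one and call it the *witness* of that iteration. It belongs to the library in all later iterations.

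Suppose that one class had $n+1$ witnesses, and consider the indicators of the first $n+1$. In case (a), their restrictions to the support of $\nu$ satisfy the hypothesis of Lemma 8(a). In case (b), they satisfy the hypothesis of Lemma 8(b). Indeed, a minimum of at most $\rho^2$ would give error at most $\rho$ and $\|c\|_1\le\sqrt n\,\|c\|_2\le\sqrt n$, so the witness would be explained. Either way we contradict the choice of $n$.

There are thus at most $2n$ witnesses, and the algorithm returns. ∎

**Proof of Corollary 4.** Run Algorithm 1 with $\delta=T^{-2}$, and then play a maximizer of $r_{\hat\mu}$. The regret is at most the number of learning rounds plus $2\epsilon T+1$.

For deterministic instances, take $\epsilon=(LK^6M^6/T)^{1/3}$. For PMC, learning takes $\tilde O(M^4)(K/\epsilon)^{C\log L}$ rounds for an absolute constant $C$. Taking $\epsilon=KT^{-1/(4C\log L)}$ makes this $O(T^{3/4})$ when $T\ge M^{10}$. In both cases the bound is trivial if $\epsilon\ge1$.

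For the problem-dependent bounds, run the algorithm with $\epsilon=1/2,1/4,\dots$, and commit once the best batch of $\hat\mu$ leads all others by more than $2\epsilon$. With probability at least $1-1/T$, all runs are accurate. The agent then commits only to the optimal batch, and does so no later than the first run with $\epsilon<\Delta/4$. Summing the lengths of the runs gives the claim. ∎

For Theorem 5, Lemma 7 shows that $H+2E$ is a pointwise upper bound on the loss $\phi_A$, and it can be estimated by playing tests. We run exponential weights over certificates and restart whenever some batch has no certificate with small $E$. Lemma 8(a) bounds the number of restarts. The full proof is in Appendix C, and Corollary 6 is proved in Appendix D.

## 6. Lower Bounds

We now ask whether the rate $T^{2/3}$ can be improved, and whether PMC admits polynomial bounds as well. Both answers are negative. In this section, the feedback is $1-\phi_{A_t}(Y_t)$ for independent draws $Y_t\sim\nu$.

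**Proposition 9.** Let $L\ge2K$.

**(a)** For every $T\le2^{K-2}$ and every algorithm, some deterministic instance with $M\le2K+2$ has
$$R(T)\ge\frac{T^{2/3}}{12K}.$$

**(b)** Let $1\le d\le K$ and $T\le\frac12\big(\frac L{2K}\big)^d$. For every algorithm, there is a PMC instance with $M\le K+2^{d-1}$ on which, with probability at least $1/2$, all $T$ played batches have gap at least $2^{-d}/K$. This holds even if the agent observes $Y_t\cap A_t$.

Taking $T=2^{K-2}$ and $L=2K$ in part (a) rules out any bound $\mathrm{poly}(L,M)\,T^{2/3-c}$.

Part (b) shows that $L^{\Omega(\log(K/\epsilon))}$ rounds are needed to find an $\epsilon$-optimal batch when $L\ge4K^2$ and $2^{-K}\le\epsilon\le(4K)^{-2}$. This matches Theorem 3(b) up to the constant in the exponent. For $L>2K$ and $T\le\frac12(L/2K)^K$, choosing the smallest admissible $d$ also gives
$$R(T)\ge\frac{T}{4K}\,(2T)^{-1/\log_2(L/2K)},$$
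which has the same form as the PMC bound of Corollary 4.

*Proof of (a).* Arrange $2K$ of the arms in pairs $(k,0),(k,1)$ for $k\in[K]$. Identify each $x\in\{0,1\}^K$ with the batch $\{(k,x_k):k\in[K]\}$, and call these batches *regular*. Every other batch misses some pair. Let $\Delta=T^{-1/3}/(4K)$.

For $z\in\{0,1\}^K$, the instance $\nu_z$ has the following items:

- one item of weight $1/4$, covered by all arms;
- for each $k$, a heavy item of weight $1/(4K)$, covered by both arms of pair $k$;
- for each $k$, a light item of weight $\Delta$, covered by $(k,z_k)$ and by $(l,1-z_l)$ for all $l<k$;
- one item with the remaining weight, covered by no arm.

The batch $z$ covers all heavy and light items. Any other regular batch $x$ misses exactly one light item, indexed by the first coordinate at which $x$ and $z$ differ. An irregular batch misses a heavy item. Hence all batches other than $z$ have gap at least $\Delta$.

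Let $\nu_0$ be the instance in which, instead, $K-1$ light items are covered by all arms and one is covered by none. It agrees with $\nu_z$ on every regular batch except $z$. Under $\nu_0$, irregular batches have gap at least $1/(4K)$. If the claimed bound fails for $\nu_0$, the expected number of irregular plays under $\nu_0$ is therefore below $T^{2/3}/3$.

By averaging, some $z$ is played under $\nu_0$ with probability at most $T2^{-K}\le1/4$. Consider the Bernoulli bandit that uses the rewards of $\nu_0$ on the batch $z$ and those of $\nu_z$ elsewhere. The probability of ever playing $z$ is the same in this bandit as under $\nu_z$.

This bandit differs from $\nu_0$ only on irregular batches, by at most $K\Delta$, and all nonempty batches have means in $[1/4,3/4]$. Using $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence of the history under $\nu_0$ from the history under this bandit is at most
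$$\frac{T^{2/3}}3\cdot\frac{16}3K^2\Delta^2=\frac19 .$$
By Pinsker's inequality, $z$ is played under $\nu_z$ with probability at most $1/2$. The regret is then at least $T\Delta/2=T^{2/3}/(8K)$. ∎

*Proof of (b).* Give each of $K-d$ arms a private item of weight $1/K$. Call the other arms *free*; there are at least $L/2$ of them. Let $S$ be a uniformly random set of $d$ free arms.

For each $u\in\{0,1\}^S$ of odd parity, add an item of weight $2^{1-d}/K$. Arm $j\in S$ covers it with probability $u_j$, and every other free arm covers it with probability $1/2$. Put any remaining weight on an item that no arm covers.

The $K-d$ private arms together with $S$ cover every coverable item. A batch that omits a private arm loses at least $1/K$. A batch that contains all private arms but does not contain $S$ has at most $d$ free arms. Since any $d-1$ coordinates of a random odd-parity string are independent and uniform, this batch loses at least $2^{-d}/K$.

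For the same reason, the law of $Y_t\cap A_t$ does not depend on $S$ as long as $S\not\subseteq A_t$. Until it first plays a superset of $S$, the agent can therefore be coupled with a run that is independent of $S$. In that run, each batch contains $S$ with probability at most $(2K/L)^d$. A union bound over the $T$ rounds, followed by fixing $S$, completes the proof. ∎

## 7. Summary

We showed that the factor $1-1/e$ in coverage bandits is not forced by the lack of per-arm feedback. From noisy rewards of feasible batches alone, the exact optimum can be approached at polynomial cost for deterministic sets and at quasi-polynomial cost for probabilistic sets. The horizon exponent in the first case is optimal, as is the order of the exponent in the second for small $\epsilon$.

Several questions remain. Our polynomial factors are large, and we have not optimized them. For PMC at constant accuracy, the upper bound is $L^{O(\log K)}$, and we do not know whether the exponent can be made independent of $K$. For arbitrarily correlated sets, our exponent remains of order $\sqrt K$, up to logarithmic factors. Finally, our tests require that every set of at most $K$ arms be playable, and it would be interesting to treat more restricted action sets.

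## Appendix A. Proof of Lemma 2

Let $X_j=\mathbb 1\{j\in Y\}$ and condition on the mixture component $i$. Then
$$\phi_A=\sum_{I\subseteq A}\ \prod_{j\in I}(p_{ij}-X_j)\prod_{j\in A\setminus I}(1-p_{ij}).$$
The terms are orthogonal, since the $X_j$ are conditionally independent. The term indexed by $I$ has squared norm $(\partial_If(p_i))^2\prod_{j\in I}p_{ij}(1-p_{ij})$. By (1), the terms with $|I|>d$ have total squared norm at most $2^{-(d+1)}$. This is at most $\rho^2$ for $d=\lfloor2\log_2(1/\rho)\rfloor$.

On the joint probability space of the component and $Y$, every $\phi_A$ is therefore within $\rho$ of the span of
$$\mathbb 1\{\text{component}=i\}\prod_{j\in I}X_j,\qquad i\in[M],\ |I|\le d .$$
There are at most $M(L+1)^d$ such functions. Conditional expectation given $Y$ fixes $\phi_A$ and increases neither distances nor dimension, so it maps this span to the required subspace of $L^2(\nu)$. ∎

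## Appendix B. Proof of Lemma 8

**(a)** All $2^k$ subset sums are distinct. Otherwise, the last vector in the symmetric difference of two subsets with equal sums would be a signed sum of its predecessors. The sums lie in $\{0,\dots,k\}^M$, so $k/\log_2(k+1)\le M$.

The function $x/\log_2(x+1)$ is increasing. At $x=4M\log_2(2M)$ it exceeds $M$, because $x+1\le4M^2+1<(2M)^4$. This proves the claim.

**(b)** Let $G_s$ be the Gram matrix of $v_1,\dots,v_s$. By the Schur complement formula,
$$\frac{\det(\rho^2I+G_s)}{\det(\rho^2I+G_{s-1})}=\rho^2+\min_c\Big\{\Big\|v_s-\sum_{i<s}c_iv_i\Big\|^2+\rho^2\|c\|_2^2\Big\}>2\rho^2 .$$
Hence $\log\det(I+G_k/\rho^2)\ge k\log2$.

The $D$ largest eigenvalues of $G_k$ sum to at most $k$. The others sum to the least total squared distance of the vectors from a subspace of dimension at most $D$, which is at most $k\rho^2/4$. By concavity of the logarithm and $\log(1+y)\le y$,
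$$k\log2\le D\log\Big(1+\frac k{D\rho^2}\Big)+\frac k4 .$$
With $x=k/D$, this gives
$$0.44\,x\le\log(1+x)+2\log(1/\rho)\le x/5+0.81+2\log(1/\rho),$$
and therefore $x\le10\log(e/\rho)$. ∎

## Appendix C. Proof of Theorem 5

**Parameters.** Let $n=\lceil4M\log_2(2M)\rceil$, $N=(L+1)(2nK+1)^2$ and $b=9K^2n^2$. The library starts as $\{\emptyset\}$ and is enlarged at most $2n$ times, so $|\mathcal T|\le N$ throughout.

An *expert* is a batch $A$ together with a certificate in which each $g_Q$ is a signed sum of at most $n$ indicators. Empty sums are allowed, so every batch has an expert. The number of experts is at most $(L+1)^K(4nK+3)^{nK}$. Let $\ell=\tilde O(KM)$ be the logarithm of this bound plus $\log(nT)$.

Give each expert the loss polynomial $F=H+2E$. By Lemma 7, $\|F\|_1\le b$, $\|E\|_1\le b$, and pointwise
$$\phi_A\le F\le\phi_A+4E. \tag{5}$$
For a sufficiently large absolute constant $C_0$, set
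$$\gamma=\Big(\frac{n^2b^2N\ell}T\Big)^{1/3},\qquad\beta=\sqrt{\frac{\gamma\ell}{Tb^2N}},\qquad\xi=C_0\,b\sqrt{\frac{N\ell T}\gamma}.$$
We prove that the regret is $O(\gamma T)$, which is the claimed bound. We may assume $\gamma\le1$, and then $\gamma T\ge N\ell$.

**The algorithm.** Time is divided into epochs, and the library is fixed within each epoch.

With probability $\gamma$, the agent plays a uniformly random test $C$ and sets $\hat\phi_{t,C}=|\mathcal T|\,\phi_C(Y_t)/\gamma$. All other estimates $\hat\phi_{t,C'}$ are zero, as are all estimates on rounds without exploration. For a tested polynomial $G=\sum_Cc_C\phi_C$, put $\hat G_t=\sum_Cc_C\hat\phi_{t,C}$.

With probability $1-\gamma$, the agent draws an expert from a distribution $\pi_t$ and plays its batch. Here $\pi_t$ is proportional to $\exp(-\beta\sum_s\hat F_s)$, where the sum runs over the earlier rounds of the epoch.

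After each round, the agent checks whether there is a batch all of whose experts have $\sum_s\hat E_s>\xi$ in the current epoch. If so, and fewer than $2n$ restarts have occurred, it adds the prefixes of that batch to the library and starts a new epoch.

**Concentration.** For $G\in\{E,F\}$, the estimate $\hat G_t$ is conditionally unbiased for $G(Y_t)$. It is bounded by $bN/\gamma$ in absolute value and has conditional second moment at most $b^2N/\gamma$.

We use the inequality of Freedman (1975): a martingale with increments bounded by $u$ and total conditional variance at most $v$ stays within $O(\sqrt{vx}+ux)$ of zero with probability at least $1-2e^{-x}$. Apply it from the start of each epoch with $x=O(\ell)$, and take a union bound over experts and epochs. Since $\gamma T\ge N\ell$, with probability at least $1-T^{-2}$,
$$\Big|\sum_s\big(\hat G_s-G(Y_s)\big)\Big|\le\xi \tag{6}$$
for every expert, both choices of $G$, and every initial part of every epoch.

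**Restarts.** Assume (6). Call a prefix explained if it agrees on all of $Y_1,\dots,Y_T$ with a signed sum of at most $n$ library indicators of its class. If all prefixes of $A$ are explained, then $A$ has an expert with $E(Y_t)=0$ for all $t$. By (6), such a batch cannot meet the restart condition.

Every batch that meets the condition therefore has an unexplained prefix. The sequence has at most $M$ distinct values, so Lemma 8(a), applied to each class as in Section 5, shows that the condition is met at most $2n$ times. In particular, the cap never blocks a restart.

**Regret.** Let $A^*$ be the best batch in hindsight. In each epoch, just before its last round, $A^*$ has an expert with $\sum\hat E_s\le\xi$. The last round adds at most $bN/\gamma\le\xi$. By (6), this expert has $\sum E(Y_s)\le3\xi$ over the epoch. By (5) and (6),
$$\sum_s\hat F_s\le\sum_s\phi_{A^*}(Y_s)+13\xi. \tag{7}$$

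We have $\beta|\hat F_t|\le\sqrt{N\ell/(\gamma T)}\le1$. The standard exponential-weights inequality then gives, in each epoch,
$$\sum_s\langle\pi_s,\hat F_s\rangle\le\min_{\text{experts}}\sum_s\hat F_s+\frac\ell\beta+\beta\sum_s\langle\pi_s,\hat F_s^2\rangle .$$
Sum this over the at most $2n+1$ epochs, use (7), and take expectations. When (6) fails, the minima sum to at most $TbN/\gamma\le T^2b$, so that event contributes at most $b$.

Finally, (5) and unbiasedness give $\mathbb E\,\phi_{A_t}(Y_t)\le\gamma+\mathbb E\langle\pi_t,\hat F_t\rangle$. The expected regret is therefore at most
$$\gamma T+(2n+1)\Big(13\xi+\frac\ell\beta\Big)+\frac{\beta Tb^2N}\gamma+b=O(\gamma T+n\xi)=O(\gamma T).\qquad∎$$

## Appendix D. Proof of Corollary 6

Fix a product $j$, and let $Y=\{l\in[L]\setminus\{j\}:U_l>U_j\}$. Let $\nu_j$ be the law of $Y$ restricted, without normalization, to the event $U_j>U_0$. When $B\cup\{j\}$ is offered, product $j$ is chosen with probability $\int\phi_B\,d\nu_j$. The indicator that $j$ is not chosen is thus valid feedback for the instance $\nu_j$.

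We apply Theorem 3 to each $\nu_j$, with batch size $K-1$ and confidence $\delta/L$. For fixed rankings, $\nu_j$ has at most $M$ atoms and part (a) applies. In general, we must bound $D_{\nu_j}(\rho)$.

Given the type $i$, write $U_j=q_i(V)$, where $q_i$ is the quantile function, $q_i(1)=\infty$, and $V$ is uniform on $(0,1)$. Let $k=\lceil4/\rho^2\rceil$ and $U^+=q_i(\lceil kV\rceil/k)$, and define
$$\psi_B(u)=\mathbb 1\{U_l<u\text{ for all }l\in B\cup\{0\}\}.$$
For a fixed type and fixed other utilities, $\psi_B(q_i(v))$ is monotone in $v$, so it is nonconstant on at most one of the $k$ bins. Hence $\psi_B(U_j)$ and $\psi_B(U^+)$ are within $k^{-1/2}\le\rho/2$ in $L^2$.

Given the type and the bin, the events $\{U_l<U^+\}$ are independent. By the proof of Lemma 2, all the functions $\psi_B(U^+)$ lie within $\rho/2$ of a subspace of dimension at most $Mk(L+1)^{2\log_2(2/\rho)}$.

On the event $U_j>U_0$, we have $\psi_B(U_j)=\phi_B(Y)$. Restricting to this event and conditioning on $Y$ gives
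$$D_{\nu_j}(\rho)\le M\lceil4/\rho^2\rceil(L+1)^{2\log_2(2/\rho)},$$
and Theorem 3(b) completes the proof. ∎
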